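# The Exact Worst-Case Inter-Event Time of Fixed-Threshold Event-Triggered Control in Directed Robot Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard event-triggered leader-following law for single-integrator robots on a fixed directed graph. Each robot broadcasts its position at time zero, and again whenever that position has changed by a common threshold. For a constant threshold $g$, we prove that no inter-event time is shorter than $\min\{g/V,\,1/(3d)\}$. Here $d$ bounds the weighted in-degrees, and $V$ bounds the speed of the leader and the initial speeds of the followers. The bound involves neither the number of robots nor the spectrum or balance of the graph, and it is the exact worst case over all networks. If every robot is reachable from the leader, we also prove that bursts of transmissions are not amplified, up to an initial transient. If moreover the speed bound of the leader is at least $3dg$, the worst-case asymptotic tracking error of each robot is within $4g$ of its value under continuous communication.

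## I. INTRODUCTION

Robots that follow a leader share a radio channel and run on batteries, and event-triggered communication is meant to spare both. In its simplest form, a robot broadcasts its position after moving a distance $g$ from its last broadcast, and it steers using broadcast values only. Pabon et al. [1] applied this scheme to weight-unbalanced digraphs with a moving leader that uses the same trigger. To deploy it, one needs to know the minimum inter-event time (MIET) [2], and whether it shrinks as robots are added.

The usual estimate divides the threshold by a bound on the speed. In [3], for undirected graphs, and in [4], for weight-balanced digraphs, the estimate depends on the size and spectrum of the network. In [5], it depends on a Lyapunov function of the whole system. The recent work [6] treats rooted digraphs with a different control law, and its estimate depends on the range of the states. In [1], the MIET is written as $g/v_{\max}$, where $v_{\max}$ is a physical limit that is not part of the analyzed model. Section IV shows that a speed bound that uses only the size of the sampling errors must grow with the network.

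Other works secure a MIET by changing the trigger, either by checking it periodically [7] or by adding a dynamic variable [8]. Finer properties of inter-event times, such as near-periodicity, have been studied for planar systems [9]. We know of no earlier MIET for the unmodified scheme that is uniform over networks, and of no sharp one.

This paper makes three contributions. First, for a constant threshold we find the exact worst-case MIET (Theorems 1 and 5). The lower bound extends to nonlinear networks whose Jacobian has a bounded diagonal and a nonpositive $\infty$-logarithmic norm (Theorem 4). Second, on rooted digraphs we prove a maximum principle for transmissions: up to a constant, the traffic of a follower in excess of the rate $3d$ is at most that of the leader (Theorem 2). This also covers the decaying thresholds of [1]. Third, on rooted digraphs we derive the convergence radius from the inter-event times. When the speed bound of the leader is at least $3dg$, the radius is sharp up to a fixed multiple of $g$. At a constant leader velocity in that range, the events become asymptotically periodic (Theorem 3).

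The proofs compare a solution with its own time shift, a standard device for nonexpansive evolutions. The use of the maximum norm comes from asynchronous iterations [10]. Our measure of excess traffic is in the spirit of network calculus [11], and the recursion behind Theorem 2 resembles Lindley's [12].

*Notation:* The symbol $\|\cdot\|$ denotes any fixed norm on $\mathbb R^p$, and $a^+=\max\{a,0\}$. The mean of $\mathbf z$ over an interval $J$ is $\langle\mathbf z\rangle_J$. Derivatives at event times are right derivatives. The Euclidean logarithmic norm is $\mu_2$, and $\mu_\infty(\mathbf A)=\max_i\big(A_{ii}+\sum_{j\ne i}|A_{ij}|\big)$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### a) Graph Theory

The digraph $\mathcal D$ has a leader $0$ and followers $1,\dots,n$. Follower $i$ gives a constant weight $w_{ij}\ge0$ to robot $j$, with $w_{ii}=0$. Its in-degree is $d_i=\sum_{j=0}^n w_{ij}$, and $d>0$ is an upper bound on all the $d_i$.

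Let $\mathbf H\in\mathbb R^{n\times n}$ have entries $H_{ii}=d_i$ and $H_{ij}=-w_{ij}$ for $j\neq i$. This is the matrix $\mathbf L+\alpha\mathbf M$ of [1]. We call $\mathcal D$ *rooted* if every follower is reachable from the leader. In that case $\mathbf H$ is a nonsingular M-matrix, so $\mathbf H^{-1}=\int_0^\infty e^{-\mathbf Ht}dt$ is entrywise nonnegative [13]. We then set $T_i=(\mathbf H^{-1}\mathbf 1)_i$.

### b) System Model

We use the team-level model of [1],

$$\dot{\mathbf x}_i=\mathbf u_i\in\mathbb R^p,\qquad i=1,\dots,n. \tag{1}$$

The leader trajectory $\mathbf x_0$ is continuous. We say that it has speed at most $c_r$ if it is $c_r$-Lipschitz.

Continuous communication provides the benchmark. On a rooted digraph with $\mathbf u_i=-\sum_jw_{ij}(\mathbf x_i-\mathbf x_j)$, variation of constants gives $\limsup_{t\to\infty}\|\mathbf x_i-\mathbf x_0\|\le c_rT_i$. Equality holds for a constant leader velocity of norm $c_r$.

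**Problem 1.** Find the shortest inter-event time that the event-triggered scheme can produce, over networks of all sizes.

**Problem 2.** From arbitrary initial positions, bound the number of transmissions of each robot, and compare its tracking error with $c_rT_i$.

## III. CONTROL DESIGN

The controller is that of [1]. We analyze its inter-event times first, because the stability result follows from them.

### a) Design of Control Law

Every robot, including the leader, has event times

$$t^i_0=0,\qquad t^i_{k+1}=\inf\{t>t^i_k:\ \|\mathbf x_i(t)-\mathbf x_i(t^i_k)\|\ge g(t)\}, \tag{2}$$

where $\inf\emptyset=\infty$. Put $h^i_k=t^i_{k+1}-t^i_k$, and let $\hat{\mathbf x}_i=\mathbf x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. The followers apply

$$\dot{\mathbf x}_i=-\sum_{j=0}^n w_{ij}(\hat{\mathbf x}_i-\hat{\mathbf x}_j)=-\sum_{j=1}^nH_{ij}(\hat{\mathbf x}_j-\hat{\mathbf x}_0). \tag{3}$$

**Assumption 1.** The threshold $g(t)$ is continuous, positive and nonincreasing. Its limit is $g_\infty$.

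This assumption holds throughout. It gives $\|\hat{\mathbf x}_j-\mathbf x_j\|\le g$, and a jump of $\hat{\mathbf x}_j$ at time $s$ has norm $g(s)$. On a bounded time interval, Grönwall's inequality bounds the speeds of the followers, and $\mathbf x_0$ is uniformly continuous. Hence events do not accumulate, and the solution exists for all time.

In each proof of this section we choose some $\tau\le1/(3d)$ and use it as the unit of time. This multiplies weights and speeds by $\tau$, so that $3d_i\le1$. Define the *look-ahead point*

$$\mathbf z_i=\hat{\mathbf x}_i+3\dot{\mathbf x}_i=\sum_{j=0}^n\pi_{ij}\hat{\mathbf x}_j, \tag{4}$$

where $\pi_{ii}=1-3d_i$ and $\pi_{ij}=3w_{ij}$ for $j\ne i$. It is a convex combination of broadcast values.

Call a time interval *$\gamma$-regular* if $g\le\gamma$ on it and any two events of the same robot in it are at least $1$ apart. Negative times are ignored. On such an interval, each $\hat{\mathbf x}_j$ jumps at most once in $(s',s]$ when $0\le s-s'\le1$. Therefore

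$$\|\mathbf z_i(s)-\mathbf z_i(s')\|\le\gamma\qquad\text{for }|s-s'|\le1. \tag{5}$$

When one follower is fixed, we drop its index and write $\mathbf y_k=\mathbf x(t_k)$ and $\bar{\mathbf z}(t)=\langle\mathbf z\rangle_{[t-1,t]}$. If $J=[s,t]\subset[t_k,t_{k+1}]$ has length $\ell>0$, then (4) gives

$$\langle\mathbf z\rangle_J=\mathbf y_k+\frac3\ell\big(\mathbf x(t)-\mathbf x(s)\big). \tag{6}$$

In particular,

$$\langle\mathbf z\rangle_J-\mathbf x(t)=\begin{cases}(3/\ell-1)(\mathbf x(t)-\mathbf y_k)&\text{if }s=t_k,\\ \mathbf y_k-\mathbf x(s)&\text{if }\ell=3.\end{cases} \tag{7}$$

### b) Exclusion of Zeno Behavior

The first lemma says that a robot that has been silent for one unit of time is close to its mean look-ahead point.

**Lemma 1.** *If $t_k+1\le t\le t_{k+1}$ and $[t-3,t]$ is $\gamma$-regular, then $\|\bar{\mathbf z}(t)-\mathbf x(t)\|\le2\gamma$.*

*Proof:* Suppose first that $t-t_k\ge3$, and let $J=[t-3,t]$. By (7), $\|\langle\mathbf z\rangle_J-\mathbf x(t)\|\le\gamma$. The mean $\langle\mathbf z\rangle_J$ is the average of $\bar{\mathbf z}(t)$, $\bar{\mathbf z}(t-1)$ and $\bar{\mathbf z}(t-2)$. So (5) gives $\|\bar{\mathbf z}(t)-\langle\mathbf z\rangle_J\|\le(0+\gamma+2\gamma)/3=\gamma$.

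Otherwise let $J=[t_k,t]$, of length $\ell\in[1,3)$. By (7), $\|\langle\mathbf z\rangle_J-\mathbf x(t)\|\le(3/\ell-1)\gamma$. By (5), any two values of $\mathbf z$ on $J$ differ by at most $3\gamma$. The part of $J$ outside $[t-1,t]$ has relative length $1-1/\ell$, so $\|\bar{\mathbf z}(t)-\langle\mathbf z\rangle_J\|\le3(1-1/\ell)\gamma$.

In both cases the two bounds add up to $2\gamma$. ∎

**Lemma 2.** *If $t\ge1$ and $[t-4,t]$ is $\gamma$-regular, then every follower satisfies $\|\mathbf x(t)-\mathbf x(t-1)\|\le\gamma$ and $\|\dot{\mathbf x}(t)\|\le4\gamma/3$.*

*Proof:* Let $t_k$ be the last event of the follower at or before $t$, and put $\sigma=\min\{t-t_k,1\}$. We claim that

$$\|\bar{\mathbf z}(t)-\mathbf y_k\|\le(2+\sigma)\gamma,\qquad\|\mathbf y_k-\langle\hat{\mathbf x}\rangle_{[t-1,t]}\|\le(1-\sigma)\gamma .$$

If $\sigma=1$, the first bound follows from Lemma 1 at time $t$, and the second difference is zero.

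If $\sigma<1$, then $k\ge1$ and $h_{k-1}\ge1$, which gives the second bound. Lemma 1 at time $t_k$ gives $\|\bar{\mathbf z}(t_k)-\mathbf y_k\|\le2\gamma$. Also,

$$\bar{\mathbf z}(t)-\bar{\mathbf z}(t_k)=\int_{t_k}^t\big(\mathbf z(r)-\mathbf z(r-1)\big)dr$$

has norm at most $\sigma\gamma$. This proves the claim.

The displacement bound now follows from $3(\mathbf x(t)-\mathbf x(t-1))=\bar{\mathbf z}(t)-\langle\hat{\mathbf x}\rangle_{[t-1,t]}$. The speed bound follows from $3\dot{\mathbf x}(t)=\mathbf z(t)-\mathbf y_k$ and $\|\mathbf z(t)-\bar{\mathbf z}(t)\|\le\gamma$. ∎

**Theorem 1.** *Let $g$ be constant and let $\mathcal D$ be any digraph. Suppose that the leader has speed at most $V>0$ and that $\|\dot{\mathbf x}_i(0)\|\le V$ for every follower. Then every inter-event time of every robot is at least*

$$\tau^*=\min\Big\{\frac gV,\ \frac1{3d}\Big\}.$$

*Moreover, no follower ever moves faster than $\max\{4V/3,\,4dg\}$.*

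*Proof:* Take $\tau^*$ as the unit of time, so that $V\le g$. Suppose that some inter-event interval is shorter than $1$. Choose such an interval $I=[t_k,t_{k+1}]$ with the earliest right endpoint. It belongs to a follower, and $[0,t_{k+1})$ is $g$-regular.

If $k=0$, then $t_1<1$ and no robot has an event in $(0,t_1)$. The velocity of the follower is constant there, so $g=t_1\|\dot{\mathbf x}(0)\|<g$, which is impossible.

If $k\ge1$, then $h_{k-1}\ge1$, and Lemma 1 gives $\|\bar{\mathbf z}(t_k)-\mathbf y_k\|\le2g$. The increasing affine map from $[t_k-1,t_k]$ onto $I$ moves every point by at most $1$. So (5) gives $\|\langle\mathbf z\rangle_I-\bar{\mathbf z}(t_k)\|\le g$. By (6),

$$\frac{3g}{h_k}=\|\langle\mathbf z\rangle_I-\mathbf y_k\|\le3g,$$

which contradicts $h_k<1$.

Thus $[0,\infty)$ is $g$-regular. The velocities of the followers are constant on $[0,1)$, and Lemma 2 applies afterwards. In the original units, their speeds are at most $4g/(3\tau^*)$. ∎

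**Remark 1.** The last statement supplies a value for the $v_{\max}$ of [1]: robots that can reach this speed never saturate.

### c) Number of Transmissions

A single fast maneuver of the leader, or a large initial error, makes $\tau^*$ small. To account for such bursts, define the *excess* of robot $i$ over the rate $1/\tau$ by

$$E_i(t)=\sum_{k:\ t^i_{k+1}\le t}g(t^i_{k+1})\Big(1-\frac{h^i_k}{\tau}\Big)^+.$$

**Theorem 2.** *Let $\mathcal D$ be rooted and let $0<\tau\le1/(3d)$. For every continuous leader trajectory, all initial positions, every follower $i$ and every $t\ge0$,*

$$E_i(t)\le E_0(t)+B_i,$$

*where $B_i=(\mathbf H^{-1}\boldsymbol\beta)_i$ and*

$$\beta_j=\Big(\|\dot{\mathbf x}_j(0)\|-\frac{g(0)}\tau\Big)^++\frac{4\,(g(0)-g_\infty)}{3\tau}.$$

*Proof:* Take $\tau$ as the unit of time, and set $g(s)=g(0)$ for $s<0$. Fix $i$ and $t$, and consider only events up to time $t$. Write $g_k=g(t_k)$ and $I_k=[t_k,t_{k+1}]$ for follower $i$.

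A *burst* is a maximal run of indices $k=a,\dots,b$ with $h_k<1$. Only bursts contribute to $E_i(t)$, and we estimate one burst at a time.

If $a\ge1$, put $\ell=\min\{h_{a-1},3\}\in[1,3]$ and $J=[t_a-\ell,t_a]$. If $a=0$, put $\ell=0$ and read $\langle\mathbf z\rangle_J$ as $\mathbf z(0)$. Let

$$g_*=g(t_a-\ell),\qquad R=\|\langle\mathbf z\rangle_J-\mathbf y_a\|.$$

*Step 1: a burst requires jumps of $\mathbf z$.* For $a\le k\le b$, (6) and (7) give

$$\|\langle\mathbf z\rangle_{I_k}-\mathbf y_k\|=\frac{3g_{k+1}}{h_k},\qquad\|\langle\mathbf z\rangle_{I_k}-\mathbf y_{k+1}\|=\frac{3g_{k+1}}{h_k}-g_{k+1}.$$

By the triangle inequality, $3g_{a+1}/h_a\le R+\|\langle\mathbf z\rangle_{I_a}-\langle\mathbf z\rangle_J\|$. Likewise, for $a<k\le b$,

$$\frac{3g_{k+1}}{h_k}\le\frac{3g_k}{h_{k-1}}-g_k+\|\langle\mathbf z\rangle_{I_k}-\langle\mathbf z\rangle_{I_{k-1}}\|.$$

A jump of $\mathbf z$ at time $s>0$ enters the mean over an interval with coefficient equal to the fraction of that interval lying after $s$. It therefore enters each difference of consecutive means with a nonnegative coefficient. These coefficients telescope to $\psi(s)$, where $\psi$ rises linearly from $0$ to $1$ on $J$, equals $1$ on $[t_a,t_b]$, falls linearly to $0$ on $I_b$, and vanishes elsewhere. Adding the inequalities gives

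$$\frac{3g_{b+1}}{h_b}+\sum_{k=a}^{b-1}g_{k+1}\le R+S,\qquad S=\sum_{s>0}\psi(s)\,\|\mathbf z(s)-\mathbf z(s^-)\|. \tag{8}$$

*Step 2: covering $\psi$ by unit windows.* Define $q:\mathbb R\to[0,1]$ as follows, with $q=0$ where no value is given. Put $\kappa=\int_{-\infty}^{t_a}q$.

- (A) If $a\ge1$ and $h_{a-1}\le3$, let $q=1$ on $[t_a-\ell,t_b]$. Then $\kappa=\ell$, and (7) gives $R\le(3/\ell-1)g_*$.
- (B) If $a\ge1$ and $h_{a-1}>3$, let $q=1/3$ on $[t_a-3,t_a-2)$, $q=2/3$ on $[t_a-2,t_a-1)$, and $q=1$ on $[t_a-1,t_b]$. Then $\kappa=2$, and (7) gives $R\le g_*$.
- (C) If $a=0$, let $q=1$ on $[-1,t_b]$. Then $\kappa=1$ and $R=3\|\dot{\mathbf x}(0)\|$.

In every case,

$$\psi(s)\le\int_{s-1}^sq. \tag{9}$$

Indeed, the integral equals $1$ on $[t_a,t_b]$ and $1-(s-t_b)$ on $I_b$, where $h_b<1$. On $J$ it equals $\min\{1,\,s-t_a+\ell\}$ in case (A), and $\psi(s)$ in case (B).

Let $\iota=1$ in case (C) and $\iota=0$ otherwise, and put $\rho=(\|\dot{\mathbf x}(0)\|-g(0))^+$. Since $3/\ell-1+\ell\le3$ on $[1,3]$, all three cases satisfy

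$$R+\kappa g_*-\iota g(0)\le3g_*+3\iota\rho. \tag{10}$$

*Step 3: counting the jumps.* Let $0=s_0<s_1<\cdots$ be the events of a robot $j$. Define

$$\chi_j=\sum_{l\ge1}g(s_l)\,\mathbf 1_{(s_l-1,\ s_{l-1}]},$$

where the interval is empty if $s_l-s_{l-1}\ge1$. Then $\int\chi_j=E_j(t)$.

For each $l\ge1$, remove $(s_l-1,s_{l-1}]$ from the window $(s_l-1,s_l]$. The remaining pieces and the window $(-1,0]$ are pairwise disjoint, and $g\ge g(s_l)$ on the piece with index $l$. Hence

$$\sum_{l\ge0}g(s_l)\int_{s_l-1}^{s_l}q\ \le\ \int qg+\int q\chi_j .$$

The term $l=0$ equals $\iota g(0)$ and corresponds to no jump. With $\chi=\sum_j\pi_{ij}\chi_j$, (4) and (9) therefore give

$$S\le\int qg+\int q\chi-\iota g(0). \tag{11}$$

Since $g$ is nonincreasing and $h_k<1$ in the burst,

$$\int qg\le\kappa g_*+\sum_{k=a}^{b-1}h_kg_k\le\kappa g_*+\sum_{k=a}^{b-1}h_kg_{k+1}+g_*-g_{b+1}. \tag{12}$$

Combine (8) and (10)–(12), and use $3/h_b\ge3+(1-h_b)$. The result is

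$$\sum_{k=a}^b(1-h_k)g_{k+1}\le\int q\chi+4(g_*-g_{b+1})+3\iota\rho .$$

*Step 4: summation.* The intervals $[t_a-\ell,t_{b+1}]$ of different bursts have disjoint interiors, and so do the supports of their functions $q$. At most one burst has $\iota=1$. Summing over the bursts gives

$$E_i(t)\le\sum_{j=0}^n\pi_{ij}E_j(t)+3\beta_i .$$

This reads $\sum_{j\ge1}H_{ij}(E_j(t)-E_0(t))\le\beta_i$. Multiplying by the nonnegative matrix $\mathbf H^{-1}$ completes the proof. ∎

**Corollary 1.** *Let $\mathcal D$ be rooted, let $g$ be constant, and take $\tau=1/(3d)$. The number $N_i(t)$ of events of robot $i$ in $(0,t]$ satisfies*

$$N_i(t)\le N_0(t)+3dt+B_i/g .$$

*If the leader is never silent for longer than $1/(3d)$, then $N_i(t)\le N_0(t)+1+B_i/g$.*

*Proof:* We have $N_i(t)-t/\tau\le E_i(t)/g$ and $E_0(t)/g\le N_0(t)$. Under the last hypothesis, $E_0(t)/g\le N_0(t)-t/\tau+1$. Apply Theorem 2. ∎

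**Remark 2.** The constant $B_i$ depends on the graph but not on time. It vanishes if $g$ is constant and all initial speeds are at most $g/\tau$. In general a term of order $dt$ is unavoidable: a single follower with weight $d$, starting at distance $g/2$ from a resting leader, transmits every $2/d$ forever.

### d) Stability Analysis

**Theorem 3.** *Let $\mathcal D$ be rooted, let $g_\infty>0$, and let the leader have speed at most $c_r$. Put $v=\max\{c_r,3dg_\infty\}$ and $\tau=g_\infty/v$. From arbitrary initial positions, every follower $i$ has the following properties.*

1. *The sum $\sum_k(\tau-h^i_k)^+$ is finite.*
2. *The tracking error satisfies $\limsup_{t\to\infty}\|\mathbf x_i-\mathbf x_0\|\le vT_i+4g_\infty$.*
3. *If the leader has a constant velocity of norm $c_r$, this limit superior is at least $c_rT_i-2g_\infty$.*
4. *If, in addition, $c_r\ge3dg_\infty$ and $g-g_\infty$ is integrable, then $t^i_k-k\tau$ converges as $k\to\infty$.*

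*Proof:* (1) The inter-event times of the leader are at least $\tau$, so $E_0=0$. Theorem 2 bounds the sum by $\tau B_i/g_\infty$.

(2) Fix $0<\tau'<\tau$ and $\gamma>g_\infty$. By part 1, only finitely many inter-event times are shorter than $\tau'$. With $\tau'$ as the unit of time, all sufficiently late intervals are therefore $\gamma$-regular. In the original units, Lemma 2 gives $\|\mathbf x_j(t)-\mathbf x_j(t-\tau')\|\le\gamma$ for every follower $j$ and all large $t$.

Integrating (3) gives

$$\langle\hat{\mathbf x}_i-\hat{\mathbf x}_0\rangle_{[s,t]}=-\sum_{j=1}^n(\mathbf H^{-1})_{ij}\,\frac{\mathbf x_j(t)-\mathbf x_j(s)}{t-s}. \tag{13}$$

For $s=t-\tau'$, the right side has norm at most $\gamma T_i/\tau'$. Each of $\hat{\mathbf x}_i$ and $\hat{\mathbf x}_0$ jumps at most once in $(s,t]$, so its mean is within $2\gamma$ of the corresponding position at time $t$. Thus $\|\mathbf x_i(t)-\mathbf x_0(t)\|\le\gamma T_i/\tau'+4\gamma$ for large $t$. Let $\tau'\to\tau$ and $\gamma\to g_\infty$.

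(3) By part 2, $\mathbf x_j(t)/t\to\dot{\mathbf x}_0$ for every $j$. With $s=0$, the mean in (13) therefore tends to $-T_i\dot{\mathbf x}_0$. Hence $\limsup\|\hat{\mathbf x}_i-\hat{\mathbf x}_0\|\ge c_rT_i$, and the two sampling errors account for at most $2g_\infty$ in the limit.

(4) The follower is unbounded, so it has infinitely many events. By part 2, there is a constant $C$ such that

$$c_rt_k-C\le\|\mathbf x(t_k)-\mathbf x(0)\|\le kg_\infty+\sum_{l\ge1}\big(g(t_l)-g_\infty\big).$$

The last sum is finite, because $g-g_\infty$ is nonincreasing and integrable, and eventually $h_l\ge\tau/2$. Since $\tau=g_\infty/c_r$, the partial sums $t_k-k\tau=\sum_{l<k}(h_l-\tau)$ are bounded above. The negative terms are summable by part 1, so the series converges absolutely. ∎

**Remark 3.** For $c_r\ge3dg_\infty$, the worst-case radius of robot $i$ lies between $c_rT_i-2g_\infty$ and $c_rT_i+4g_\infty$. In this regime the cost of event triggering does not grow with the network. We do not claim that part 2 is sharp for slower leaders.

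### e) Estimation of Logarithmic Norm

The radius in [1] requires $\mu_2(-\mathbf H)<0$. Contrary to the argument given there, acyclicity does not imply this condition. Let the leader feed one follower, which feeds $m$ others, all with unit weights. Then $\mu_2(-\mathbf H)=\sqrt m/2-1$, which is positive for $m\ge5$.

In contrast, $\mu_\infty(-\mathbf H)\le0$ holds on every digraph. This logarithmic norm governs the MIET, even for nonlinear or signed couplings.

**Theorem 4.** *Let $p=1$, and replace (3) by $\dot x_i=f_i(\hat x_0,\dots,\hat x_n)$, with each $f_i$ of class $C^1$. Put $\mathbf f=(0,f_1,\dots,f_n)$. Suppose that $\mu_\infty(D\mathbf f)\le0$ and $\partial f_i/\partial x_i\ge-d$ everywhere. Then Theorem 1 holds for this system, under the same hypotheses on the threshold and the speeds.*

*Proof:* In normalized time, $z_i=\Phi_i(\hat x)$ with $\Phi_i(x)=x_i+3f_i(x)$. Since $1+3\partial_if_i\ge0$, the gradient of $\Phi_i$ has $\ell^1$ norm

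$$1+3\Big(\partial_if_i+\sum_{j\ne i}|\partial_jf_i|\Big)\le1 .$$

Hence $|\Phi_i(x)-\Phi_i(y)|\le\max_j|x_j-y_j|$, which gives (5). It also shows that $\mathbf f$ is globally Lipschitz, so the solution exists as before. Lemmas 1 and 2 and Theorem 1 use only (5), the identity $z_i=\hat x_i+3\dot x_i$, and the fact that velocities change only at events. ∎

**Remark 4.** The condition $\mu_\infty\le0$ cannot be relaxed to $\mu_\infty\le\varepsilon$ for any $\varepsilon>0$. In the stable chain $\dot x_i=(1+\varepsilon)\hat x_{i-1}-\hat x_i$, started at zero with $x_0=Vt$, we have $x_n(t)/t\to(1+\varepsilon)^nV$. Its MIET is therefore at most $g(1+\varepsilon)^{-n}/V$.

## IV. WORST-CASE AND IMPLEMENTATION EXAMPLES

### a) Worst-Case Network

The constant $3$ is forced, however slowly the leader moves.

**Theorem 5.** *Let $g,d,V>0$ and $\tau>\min\{g/V,1/(3d)\}$. There are a directed path with all weights equal to $d$, a leader trajectory and initial positions that satisfy the hypotheses of Theorem 1 and give some follower an inter-event time shorter than $\tau$.*

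*Proof:* We work on a line. If $\tau>g/V$, take a resting leader and one follower with initial speed $V$.

Otherwise, choose units with $g=d=1$, so that $1/3<\tau\le1/V$. Decreasing $\tau$ if necessary, assume $\tau\le1/2$. Then $\sum_{k\ge0}(1-k\tau)^+=3-3\tau<2$. By continuity, there are $D>1$ and $\eta\in(0,1)$ such that

$$\sum_{k\ge0}(D-k\tau)^+<2-\eta. \tag{14}$$

Choose integers $K\ge2/(D-1)$ and $n>K^2/V$, and then $0<\varepsilon<\min\{V,\eta/(nD)\}$.

Start robot $i$ at $i\varepsilon$. Put $\xi_i=x_i-i\varepsilon$ and $\hat\xi_i=\hat x_i-i\varepsilon$, so that $\hat\xi_i$ is an integer. On the path $0\to1\to\cdots\to n$,

$$\dot\xi_i=\hat\xi_{i-1}-\hat\xi_i-\varepsilon. \tag{15}$$

The leader first rests for a time $(1-\eta)/\varepsilon$. No new event occurs, and each follower drifts to $\xi_i=-1+\eta$. Call this moment time $0$. The leader then moves to $K$ at speed $V$ and stops.

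We show by induction on $i$ that $0\le\hat\xi_i\le K$ and $\xi_i\le K$ on $[0,nD]$. This holds for the leader. While $\hat\xi_i=K$, the state $\xi_i$ decreases from $K$, which gives the upper bounds. While $\hat\xi_i=0$, we have $\dot\xi_i\ge-\varepsilon$. Each such period starts with $\xi_i\ge-1+\eta$, and $\varepsilon nD<\eta$, so $\xi_i$ does not reach $-1$.

Suppose now that all inter-event times are at least $\tau$. We claim that $\hat\xi_i=0$ on $[0,iD]$. This holds for $i=0$. If it holds for $i-1$, then $\hat\xi_{i-1}(t)$ is at most the number of $k\ge0$ with $(i-1)D+k\tau\le t$. As long as $t\le iD$ and robot $i$ has had no new event, (14) and (15) give

$$\xi_i(t)\le-1+\eta+\sum_{k\ge0}(D-k\tau)^+<1 .$$

So robot $i$ has no event in $[0,iD]$, which proves the claim.

Sum (15) over the followers and integrate over $[0,nD]$, where $\hat\xi_n=0$. We obtain

$$n(K+1-\eta)\ge\sum_{i=1}^n\big(\xi_i(nD)-\xi_i(0)\big)\ge K\Big(nD-\frac KV\Big)-n\eta .$$

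Thus $n\le n\big(K(D-1)-1\big)\le K^2/V$, contrary to the choice of $n$. The inter-event times of the leader are at least $1/V\ge\tau$, so the short interval belongs to a follower. ∎

For $V\le g/\tau$ this example has $E_0=0$ and $\boldsymbol\beta=0$. The restriction $\tau\le1/(3d)$ in Theorem 2 is therefore also sharp.

### b) Limits of the Bounded-Error Method

Consider the same path with $g=d=1$, the leader at rest at $0$, and zero initial states. Treat the sampling errors as arbitrary signals with $|e_i|\le1$, so that $\dot{\mathbf x}=-\mathbf H(\mathbf x+\mathbf e)$. Then

$$\dot{\mathbf x}(t)=-\mathbf H\mathbf e(t)+\int_0^t\mathbf H^2e^{-\mathbf Hs}\,\mathbf e(t-s)\,ds .$$

The last row of $e^{-\mathbf Hs}$ has the entries $P_m(s)=e^{-s}s^m/m!$ for $0\le m<n$. The supremum of $\dot x_n$ over times and error signals is therefore at least $\sum_{m<n}\int_0^\infty|\ddot P_m|-2$. By Stirling's formula,

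$$\int_0^\infty|\ddot P_m|\ \ge\ \dot P_m(m-\sqrt m)\ \sim\ \frac1{m\sqrt{2\pi e}} .$$

Any speed bound derived from $|e_i|\le1$ alone thus grows at least like $\log n$, and the MIET that it certifies tends to zero.

### c) Application to a Robot Team

We evaluate Theorem 3 on the five-robot graph of [1]. These are values for the ideal model, not new measurements. The weights are $w_{10}=w_{30}=3.5$ and $w_{21}=w_{32}=w_{42}=3$, with $c_r=20$ cm/s and $g_\infty=0.1$ cm. Hence $d=6.5\ \mathrm s^{-1}$ and

$$(T_1,T_2,T_3,T_4)=\Big(\frac27,\ \frac{13}{21},\ \frac{40}{91},\ \frac{20}{21}\Big)\ \mathrm s.$$

The worst-case asymptotic error of robot 4 lies between $18.84$ and $19.45$ cm, so almost all of it is the lag already present under continuous communication. Raising $g_\infty$ to $1$ cm keeps $3dg_\infty\le c_r$. It lengthens the guaranteed asymptotic spacing of events from $5$ ms to $50$ ms, while the error bound rises only to $23.05$ cm.

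## V. CONCLUSION

With a constant threshold, the worst-case MIET of the standard event-triggered leader-following law is exactly $\min\{g/V,1/(3d)\}$, over fixed digraphs of all sizes. On rooted digraphs, the followers do not amplify the bursts of the leader beyond a constant. If also $c_r\ge3dg$, their worst-case tracking error is within four thresholds of that under continuous communication. The proofs assume that each robot monitors its own position continuously and acts without delay. They do not cover switching graphs, and the best coefficient of $dt$ in Corollary 1, which lies between $1/2$ and $3$, remains open.
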